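# Near-Optimal Sensor Placements by Local Averaging: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors for a Gaussian process are often placed greedily, so as to increase the mutual information between the selected sites and the remaining ones. Krause, Singh and Guestrin (2008) proved that, on a suitably fine discretization, $k$ sensors placed in this way achieve at least $(1-1/e)(\mathrm{OPT}-k\varepsilon)$. The hard step is approximate monotonicity, which they derive from a perturbation analysis of inverse covariance matrices on two shifted grids. We replace this step by two scalar observations. No predictor of a reading can beat that reading's own noise, and the plain average of nearby readings almost attains this limit. The resulting proof is self-contained and uses no matrices. It also shows that the discretization need not be a grid and need not depend on $k$. One further inequality removes the additive error for strictly positive-definite kernels.

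**Keywords:** Gaussian processes, sensor placement, mutual information, submodularity, greedy algorithms

## 1. Introduction

Suppose that a spatial field, such as rainfall over a region, is modeled as a Gaussian process (GP), and that only $k$ sensors are available to measure it. Caselton and Zidek (1984) suggested scoring a placement $\mathcal A$ by the *mutual information* $\mathrm{MI}(\mathcal A)$ between the sites that receive a sensor and those that do not. The main theorem of Krause et al. (2008, Theorem 7) states that for every $\varepsilon>0$ and $k$ there is a fine discretization of the region on which the greedy placement $\mathcal A_k$ satisfies

$$\mathrm{MI}(\mathcal A_k)\ \ge\ (1-1/e)(\mathrm{OPT}-k\varepsilon).$$

The factor $1-1/e$ comes from the analysis of monotone submodular functions by Nemhauser et al. (1978). Mutual information is submodular but not monotone, so the real task is to show that a new sensor lowers it by at most $\varepsilon$. In other words, the unselected sites must predict the new reading almost as well as the selected ones do. Krause et al. prove this by finding a shifted copy of the whole placement among the unselected sites, and tracking the effect of the shift through the matrix formula for conditional variance.

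We show that the placement need not be examined at all. Wherever the selected sensors are, they cannot predict the new sensor's measurement error. The unselected sites, on the other hand, predict almost everything else, simply by averaging about $1/\varepsilon$ nearby readings.

This paper makes the following contributions:

- A short proof of the theorem in full, including its approximate monotonicity lemma. The matrix analysis is replaced by one application of the triangle inequality.
- A stronger statement from the same proof. One discretization serves every $k$, and in the usual setting every sufficiently fine discretization works.
- Two supplements, which the main proof does not use. One removes the term $k\varepsilon$ when the prior variance is positive. The other gives explicit mesh widths for Lipschitz kernels, including the width of Krause et al.

Sections 2 and 3 set up the model and the criterion. Section 4 presents the theorem, Section 5 the supplements, and Section 6 earlier work. Proofs not given in the text are in Appendix A.

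## 2. Gaussian Processes

This section fixes the model and recalls the facts about Gaussian variables that we use.

### 2.1 Modeling Noisy Readings

Let $F$ be a GP on a compact set $\mathcal C\subset\mathbb R^m$, with continuous covariance kernel $\mathcal K$. Means do not affect entropies, so we take $F$ to be centered. The reading at a site $v$ is

$$X_v=F_v+Z_v .$$

The errors $Z_v$ are centered Gaussians, independent of each other and of $F$, with variances $\sigma_v^2\ge\sigma^2>0$ that may depend on position. This is the setting of Lemma 5 and Theorem 7 of Krause et al. (2008), whose proof takes $\sigma_v^2=\sigma^2$ at every site. We do not need $\mathcal K$ to be nonnegative or strictly positive-definite.

A *discretization* $\mathcal V=\mathcal S\cup\mathcal U$ consists of two disjoint finite sets of sites, and sensors may be placed only in $\mathcal S$. A set has *mesh width* $\delta$ if it comes within distance $\delta$ of every point of $\mathcal C$.

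Sites are points of $\mathcal C$, with one convention: an isolated point of $\mathcal C$ may serve as any number of sites, with independent errors. Otherwise, two disjoint fine meshes could not exist near such a point. The convention is vacuous for domains such as boxes.

### 2.2 Prediction

Write $\|Y\|^2=\mathbb E[Y^2]$. For jointly Gaussian variables, the conditional variance is the mean squared error of the best linear predictor. If $y\notin\mathcal A$, the error $Z_y$ is independent of $F_y$ and $X_{\mathcal A}$, so

$$\operatorname{Var}(X_y\mid X_{\mathcal A})=\sigma_y^2+\rho(y\mid\mathcal A),\qquad \rho(y\mid\mathcal A):=\min_{w}\Big\|F_y-\sum_{a\in\mathcal A}w_aX_a\Big\|^2 .\tag{1}$$

Evidently $\rho(y\mid\mathcal A)$ is nonnegative and does not increase as $\mathcal A$ grows. The conditional entropy of the reading is $H(y\mid\mathcal A)=\frac12\log\big(2\pi e\operatorname{Var}(X_y\mid X_{\mathcal A})\big)$. All logarithms are natural.

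## 3. The Mutual Information Criterion

Let $H(\mathcal A)$ be the joint entropy of $X_{\mathcal A}$. For $1\le k\le|\mathcal S|$, the objective and its optimum are

$$\mathrm{MI}(\mathcal A)=H(\mathcal A)+H(\mathcal V\setminus\mathcal A)-H(\mathcal V),\qquad \mathrm{OPT}=\max_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|=k}\mathrm{MI}(\mathcal A).$$

For $y\notin\mathcal A$, put $\bar{\mathcal A}=\mathcal V\setminus(\mathcal A\cup y)$, and let $\Delta(y\mid\mathcal A)=\mathrm{MI}(\mathcal A\cup y)-\mathrm{MI}(\mathcal A)$ be the *gain* of $y$. The chain rule and (1) give

$$\Delta(y\mid\mathcal A)=H(y\mid\mathcal A)-H(y\mid\bar{\mathcal A})=\frac12\log\frac{\sigma_y^2+\rho(y\mid\mathcal A)}{\sigma_y^2+\rho(y\mid\bar{\mathcal A})}.\tag{2}$$

As $\mathcal A$ grows, the numerator can only fall and the denominator can only rise. This proves submodularity:

**Lemma 1** *If $\mathcal A\subseteq\mathcal A'\subseteq\mathcal V$ and $y\in\mathcal V\setminus\mathcal A'$, then $\Delta(y\mid\mathcal A')\le\Delta(y\mid\mathcal A)$.*

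## 4. Approximation Algorithm

We now state the algorithm and derive its guarantee from (2).

### 4.1 The Algorithm

Start from $\mathcal A_0=\emptyset$. For $i=0,\dots,k-1$, form $\mathcal A_{i+1}$ by adding to $\mathcal A_i$ a site $y\in\mathcal S\setminus\mathcal A_i$ of largest gain $\Delta(y\mid\mathcal A_i)$, breaking ties arbitrarily. This is Algorithm 1 of Krause et al. (2008).

### 4.2 An Approximation Bound by Local Averaging

The numerator in (2) is at least $\sigma_y^2$ for every placement. It is therefore enough to make $\rho(y\mid\bar{\mathcal A})$ small. Since $\rho$ is a minimum, any predictor bounds it from above, and we use an unweighted average.

**Lemma 2** *Let $y\in\mathcal V\setminus\mathcal A$. Suppose that $\bar{\mathcal A}$ contains $N\ge1$ sites $b$, each satisfying $\|F_y-F_b\|^2\le\varepsilon\sigma^2$ and $\sigma_b^2\le N\varepsilon\sigma^2$. Then*

$$\rho(y\mid\bar{\mathcal A})\le2\varepsilon\sigma^2\qquad\text{and}\qquad\Delta(y\mid\mathcal A)\ge-\varepsilon .$$

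When all error variances equal $\sigma^2$, the lemma asks only for $\lceil1/\varepsilon\rceil$ unselected sites close to $y$.

Once gains are at least $-\varepsilon$, paying a bonus of $\varepsilon$ per sensor makes them nonnegative without changing any greedy choice. The classical argument then applies.

**Lemma 3** *Let $\varepsilon\ge0$. Suppose that $\Delta(y\mid\mathcal A)\ge-\varepsilon$ for all $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|\le2k$ and all $y\in\mathcal S\setminus\mathcal A$. Then $\mathrm{MI}(\mathcal A_k)\ge(1-1/e)\,\mathrm{OPT}-k\varepsilon/e$.*

Sites of $\mathcal U$ are never selected, so a fine $\mathcal U$ supplies the neighbors required by Lemma 2 for all placements at once. This yields the theorem.

**Theorem 4** *In the model of Section 2.1, for all $\varepsilon,\delta>0$ there is a discretization, with $\mathcal S$ and $\mathcal U$ of mesh width $\delta$, such that:*

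*(a) $\mathrm{MI}(\mathcal A\cup y)\ge\mathrm{MI}(\mathcal A)-\varepsilon$ for all $\mathcal A\subseteq\mathcal S$ and all $y\in\mathcal V\setminus\mathcal A$;*

*(b) for every $1\le k\le|\mathcal S|$, the greedy placement satisfies*

$$\mathrm{MI}(\mathcal A_k)\ \ge\ (1-1/e)\,\mathrm{OPT}-k\varepsilon/e\ \ge\ (1-1/e)(\mathrm{OPT}-k\varepsilon).$$

*The set $\mathcal S$ may be replaced by any finite set of sites disjoint from $\mathcal U$.*

*Moreover, suppose that $\mathcal C$ has no isolated points and that the error variances are bounded. Then for each $\varepsilon>0$ there is a $\delta_0>0$ such that (a) and (b) hold for every discretization in which $\mathcal U$ has mesh width $\delta_0$.*

Part (a) contains Lemma 5 of Krause et al., without its restriction to $|\mathcal A|\le2k$. Part (b) contains their Theorem 7. The final assertion applies in particular to their pair of shifted grids.

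## 5. Notes on the Discretization

This section records two further consequences of (1) and (2). Theorem 4 depends on neither.

### 5.1 A Note on the Additive Error

Lemma 2 uses only $\rho(y\mid\mathcal A)\ge0$. If the prior variance is positive everywhere, a bounded number of noisy readings leaves $\rho(y\mid\mathcal A)$ bounded away from zero. A long enough local average then beats every small placement outright.

**Corollary 5** *Suppose that $\mathcal K(x,x)>0$ for all $x\in\mathcal C$, as holds for every strictly positive-definite kernel. Then, for each fixed $k$, Theorem 4 holds with $\varepsilon=0$, provided that (a) is restricted to $|\mathcal A|\le2k$. In particular,*

$$\mathrm{MI}(\mathcal A_k)\ge(1-1/e)\,\mathrm{OPT}.$$

*The discretization and $\delta_0$ now depend on $k$.*

### 5.2 A Note on Lipschitz Kernels

For Lipschitz kernels, an inverse-polynomial mesh width suffices. We give one bound from local averaging, and a second for shifted grids.

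**Proposition 6** *Let $\varepsilon>0$ and let all error variances equal $\sigma^2$. Suppose that $|\mathcal K(u,v)-\mathcal K(u',v)|\le L|u-u'|$ and $\mathcal K(u,u)\le M$ throughout $\mathcal C$, where $L,M>0$.*

*(i) Parts (a) and (b) of Theorem 4 hold if $\mathcal C$ is connected and $\mathcal U$ has mesh width*

$$0<\delta\le\frac{\min\{\varepsilon\sigma^2/L,\ \operatorname{diam}\mathcal C\}}{8\lceil1/\varepsilon\rceil}.$$

*(ii) The hypothesis of Lemma 3, and hence the bound in (b), holds for a given $k$ if there is an injection $a\mapsto a'$ from $\mathcal S$ to $\mathcal U$ with*

$$|a-a'|\le\delta\le\frac{\varepsilon\sigma^6}{2kLM(\sigma^2+2kM)}.$$

The width in (i) is independent of $k$ and $M$. The width in (ii) is linear in $\varepsilon$. For all parameter values, it exceeds the width

$$\frac{\varepsilon\sigma^6}{4kLM(\sigma^2+2k^2M+6k^2\sigma^2)}$$

in Corollary 6 of Krause et al., so the quantitative form of their guarantee is also recovered. Like their calculation, (ii) treats the sites $y\in\mathcal S$, which are the ones the algorithm can add.

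## 6. Related Work

The ingredients of our proof have precedents in sensor placement and in the theory of GP regression.

### 6.1 The Greedy Guarantee

The theorem is due to Guestrin et al. (2005) and Krause et al. (2008), as are the gain identity in (2) and Lemma 1. Their monotonicity proof constructs a translated grid, bounds the change in a covariance matrix, controls the change in its inverse through the smallest eigenvalue, and expands a quadratic form with a second-order remainder. None of these steps occurs in our proof of Theorem 4. We borrow their translation idea only in Proposition 6(ii).

Lemma 3 is the argument of Nemhauser et al. (1978), combined with the standard device of adding a multiple of $|\mathcal A|$. We prove it for completeness.

Beck and Guillas (2016) adapt the algorithm to computer experiments, and study how a noise term, or nugget, affects the variance in the denominator of the greedy rule. Sharma et al. (2015) use curvature to sharpen greedy bounds for Gaussian RBF kernels. Jakkala et al. (2026) accelerate the evaluation of mutual information, and refer to Krause et al. for the guarantee.

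### 6.2 Information Gain

Under independent noise, the information $I(X_{\mathcal A};F)$ about the latent field is monotone and submodular (Krause and Guestrin, 2005; Seeger, 2009; Crowley and Esnaola, 2024). Its monotonicity amounts to the inequality $\operatorname{Var}(X_y\mid X_{\mathcal A})\ge\sigma_y^2$, which we also use. That objective has a fixed target, so the denominator $\sigma_y^2+\rho(y\mid\bar{\mathcal A})$ does not arise there.

### 6.3 Posterior Variance Bounds

It is well known that many nearby observations make the posterior variance small. Lederer et al. (2019) bound it by counting samples in a ball, and Koepernik and Pfaff (2021) prove uniform convergence to zero for continuous kernels. The first inequality of Lemma 2 is an elementary estimate of this kind. Lower bounds like the one behind Corollary 5 are familiar in Bayesian optimization (e.g., Takeno et al., 2025).

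Our contribution is the observation that such estimates settle the monotonicity question directly, with no comparison between two placements. We are not aware of an earlier proof of the theorem along these lines.

## 7. Conclusions

On a fine discretization, the unselected sites predict each reading almost down to its own measurement error, and the selected sites can never go below that error. Approximate monotonicity follows at once, and the classical greedy argument completes the proof of the $(1-1/e)$ guarantee. The only property of the kernel that the proof uses is continuity.

## Appendix A. Proofs

### A.1 The Main Theorem

**Proof** [Lemma 2] In (1), give weight $1/N$ to each of the $N$ sites and weight zero to all others. By the independence of the errors and the triangle inequality,

$$\rho(y\mid\bar{\mathcal A})\le\Big\|\frac1N\sum_b(F_y-F_b)\Big\|^2+\frac1{N^2}\sum_b\sigma_b^2\le2\varepsilon\sigma^2 .$$

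Since $\rho(y\mid\mathcal A)\ge0$ and $\sigma_y^2\ge\sigma^2$, Equation (2) gives $\Delta(y\mid\mathcal A)\ge-\frac12\log(1+2\varepsilon)\ge-\varepsilon$. ∎

**Proof** [Lemma 3] Let $f(\mathcal A)=\mathrm{MI}(\mathcal A)+\varepsilon|\mathcal A|$ for $\mathcal A\subseteq\mathcal S$. Then $f(\emptyset)=0$, and the gains of $f$ are nonnegative at sets of size at most $2k$. Let $\mathcal O$ be an optimal placement. For $0\le i<k$,

$$\begin{aligned}f(\mathcal O)\le f(\mathcal O\cup\mathcal A_i)&\le f(\mathcal A_i)+\sum_{y\in\mathcal O\setminus\mathcal A_i}\big[f(\mathcal A_i\cup y)-f(\mathcal A_i)\big]\\&\le f(\mathcal A_i)+k\big[f(\mathcal A_{i+1})-f(\mathcal A_i)\big].\end{aligned}$$

The second inequality follows from Lemma 1. The third holds because the greedy gain is maximal and nonnegative. Rearranging gives $f(\mathcal O)-f(\mathcal A_{i+1})\le(1-1/k)\big[f(\mathcal O)-f(\mathcal A_i)\big]$. Since $f(\mathcal O)\ge0$,

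$$f(\mathcal O)-f(\mathcal A_k)\le(1-1/k)^kf(\mathcal O)\le f(\mathcal O)/e .$$

This says that $\mathrm{OPT}-\mathrm{MI}(\mathcal A_k)\le(\mathrm{OPT}+k\varepsilon)/e$. ∎

**Proof** [Theorem 4] The function $\|F_u-F_v\|^2=\mathcal K(u,u)-2\mathcal K(u,v)+\mathcal K(v,v)$ is continuous and vanishes for $u=v$. By compactness, $\mathcal C$ is covered by finitely many nonempty relatively open *cells*, within each of which $\|F_u-F_v\|^2\le\varepsilon\sigma^2$.

Choose $N$ so that every cell has infinitely many *quiet* sites, meaning sites $b$ with $\sigma_b^2\le N\varepsilon\sigma^2$. (If all variances equal $\sigma^2$, take $N=\lceil1/\varepsilon\rceil$. In general any large $N$ works, since a cell either contains an isolated point, which may be repeated, or is uncountable by Baire's theorem.)

Let $\mathcal U$ be any finite set containing $N+1$ quiet sites from each cell, and let $\mathcal S$ be any finite set disjoint from it. Both can be chosen with mesh width $\delta$, since every neighborhood contains infinitely many sites. For $\mathcal A\subseteq\mathcal S$ and $y\in\mathcal V\setminus\mathcal A$, a cell containing $y$ has $N$ quiet sites in $\mathcal U\setminus y\subseteq\bar{\mathcal A}$. Lemma 2 gives (a). Lemma 3 and $1/e<1-1/e$ then give (b).

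For the final assertion, take $N$ so large that all sites are quiet. In each cell fix $N+1$ distinct points. Choose $\delta_0$ so that, for every cell, the closed $\delta_0$-balls of $\mathcal C$ around these points are disjoint and lie in the cell. Any $\mathcal U$ of mesh width $\delta_0$ meets every ball, so the preceding paragraph applies. ∎

### A.2 The Supplements

**Proof** [Corollary 5] Let $\kappa>0$ and $M$ be the minimum and maximum of $\mathcal K(x,x)$ on $\mathcal C$. Let $|\mathcal A|\le2k$, and let $w$ attain the minimum in (1). Put $p=\|F_y-\sum_aw_aF_a\|$ and $q=\sigma(\sum_aw_a^2)^{1/2}$, so that $p^2+q^2\le\rho(y\mid\mathcal A)$. The triangle and Cauchy–Schwarz inequalities give

$$\sqrt\kappa\le\|F_y\|\le p+\sqrt M\sum_a|w_a|\le p+\frac{\sqrt{2kM}}{\sigma}\,q\le\sqrt{\Big(1+\frac{2kM}{\sigma^2}\Big)\rho(y\mid\mathcal A)} .$$

Hence $\rho(y\mid\mathcal A)\ge2\varepsilon_0\sigma^2$, where $\varepsilon_0=\kappa/(2\sigma^2+4kM)$.

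Take any discretization from the proof of Theorem 4 with parameter $\varepsilon_0$. For $\mathcal A\subseteq\mathcal S$, Lemma 2 gives $\rho(y\mid\bar{\mathcal A})\le2\varepsilon_0\sigma^2$. Thus $\Delta(y\mid\mathcal A)\ge0$ by (2), and Lemma 3 applies with $\varepsilon=0$. ∎

**Proof** [Proposition 6] (i) Let $N=\lceil1/\varepsilon\rceil$ and $y\in\mathcal V$. Some point of $\mathcal C$ lies at distance at least $\frac12\operatorname{diam}\mathcal C\ge3N\delta$ from $y$. By connectedness, for each $j=1,\dots,N$ there is a point at distance exactly $3j\delta$ from $y$. Choose $b_j\in\mathcal U$ within $\delta$ of that point. The $b_j$ are distinct from each other and from $y$, and

$$\|F_y-F_{b_j}\|^2\le2L|y-b_j|\le8LN\delta\le\varepsilon\sigma^2 .$$

Now apply Lemmas 2 and 3.

(ii) Let $\mathcal A\subseteq\mathcal S$, $|\mathcal A|\le2k$ and $y\in\mathcal S\setminus\mathcal A$. Let $R=F_y-\sum_aw_aX_a$ be the optimal residual in (1). Comparison with $w=0$ shows that $\|R\|^2\le M$. By optimality, $R$ is orthogonal to each $X_a=F_a+Z_a$, so $\sigma^2|w_a|=|\mathbb E[RF_a]|\le M$. Therefore $W:=\sum_a|w_a|\le2kM/\sigma^2$.

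Use the same weights at the distinct sites $a'\in\mathcal U\subseteq\bar{\mathcal A}$. The contribution of the measurement errors is unchanged, so

$$\begin{aligned}\rho(y\mid\bar{\mathcal A})-\rho(y\mid\mathcal A)&\le2\sum_aw_a\big[\mathcal K(y,a)-\mathcal K(y,a')\big]+\sum_{a,b}w_aw_b\big[\mathcal K(a',b')-\mathcal K(a,b)\big]\\&\le2L\delta\,W(1+W)\le2\varepsilon\sigma^2 .\end{aligned}$$

By (2), $\Delta(y\mid\mathcal A)\ge-\frac12\log(1+2\varepsilon)\ge-\varepsilon$. ∎
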